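\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Uc}{\mathcal{U}}

\title{Long-Range Benefits of Next-Token Prediction\\ at Linear Model Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How large must a language model be before training on the next token makes its next $k$ tokens look real? Cao and Vempala showed that minimizing next-token loss over Recurrent Neural Networks (RNNs) of size $O(k^2(d+k)/\eps^4)$, running for $\tau\cdot 2^{O(k^2/\eps^2)}$ steps per token, gives a model that is $\eps$-indistinguishable from the data for RNNs of size $d$ and time $\tau$. We reduce the size to $O(kd/\eps^2)$ and the time to $\tau\cdot(2/\eps)^{O(k/\eps)}$, by minimizing the same loss over RNNs that work in blocks. Over unrestricted RNNs, we obtain size $O(k^2d/\eps^4)$ and time $\tau\cdot(2k)^{O(k/\eps^2)}$. We also prove two lower bounds. At bounded precision, the memory of our block model is optimal up to a constant factor among all language models, however they are trained. In a query model, a guarantee for all loss minimizers requires time $2^{\Omega(k/\eps)}$.
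\end{abstract}

\tableofcontents

\section{Introduction}

Large Language Models are trained one token at a time, but they are judged on passages. During training a model sees only prefixes of real documents. During generation it must continue its own output, and the training loss does not directly measure how well it does so.

Cao and Vempala~\cite{CV} proved that the loss nevertheless controls generation. If a small network can tell $k$ generated tokens from $k$ real ones, then a somewhat larger model has noticeably smaller loss. This cannot happen at many model sizes, so at most sizes the loss minimizer passes every small test. Their argument makes no assumption on the data, and their bounds do not depend on the document length. However, the model's size is cubic in $k$, and its time per token is exponential in $k^2$. To our knowledge these are the best bounds known, which leaves the following question.

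\begin{center}
\emph{What resources does next-token training need in order to get the next $k$ tokens right?}
\end{center}

We show that size linear in $k$ and time singly exponential in $k$ suffice, and we give lower bounds for both resources. We begin with the setting, which is that of~\cite{CV}.

\subsection{Language models and distinguishers}

Documents are strings of length $n$ over $\Sigma=\{1,\dots,|\Sigma|\}$, where $2\le|\Sigma|=O(1)$. They are drawn from an arbitrary \emph{training distribution} $p$. We write $x_{:i}=x_1\cdots x_{i-1}$. A \emph{language model} (LM) $q$ assigns a distribution $q(\cdot\mid s)$ on $\Sigma$ to each $s\in\Sigma^{<n}$. We write $q(w\mid s)$ for the probability that $q$ follows $s$ with the string $w$, and $x\sim q|s$ for a document obtained by letting $q$ complete $s$. The \emph{next-token loss} is
\[
L(q)=-\E_{y\sim p}\Big[\frac1n\sum_{i=1}^n\log q(y_i\mid y_{:i})\Big].
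\]
RNNs are defined in Section~\ref{sec:prelim}. The \emph{size} of an RNN is its number of nodes, its \emph{RNN-time} is the number of steps it spends on each token, and its \emph{bit size} is the precision of a node.

\begin{defn}[Next-$k$-token Distinguisher]
Let $D$ be an RNN whose output after reading a string $z$ is $D(z)\in\{0,1\}$. Put $D_i(x)=D(x_{:i+k})$, where $x$ is padded with a blank symbol $0$ beyond position $n$.\footnote{Thus one run of the network serves all $i$, as in the proof of \cite[Lemma 8]{CV}.} The \emph{advantage} of $D$ against $q$ is
\[
a(D,q)=\E_{y\sim p}\Big[\frac1n\sum_{i=1}^n\Big(\E_{x\sim q|y_{:i}}D_i(x)-D_i(y)\Big)\Big].
\]
We call $q$ \emph{$\eps$-indistinguishable} for a family of distinguishers if $|a(D,q)|\le\eps$ for all of them.
\end{defn}

\begin{defn}[Memory]
An LM $q$ has \emph{memory} at most $\mu$ bits if, for every $t$, the prefixes of length $t$ can be partitioned into at most $2^\mu$ classes so that $q(\cdot\mid sw)$ depends only on $w$ and the class of $s$.
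\end{defn}

\subsection{Main results}

The training procedure (Algorithm~\ref{alg}) is essentially that of~\cite{CV}. It picks a random model size, minimizes the loss at that size and the next, and stops if the two losses are close. It never sees a distinguisher.

Our best bounds hold for a family of RNNs that we call \emph{block models} (Definition~\ref{def:block}). A block model keeps recent tokens in a buffer and updates the rest of its state once every $O(k/\eps)$ tokens. Its time budget is largest at the start of a block and decreases towards the end. Its recurrent part and its readout are otherwise arbitrary networks.

\begin{thm}[Linear Size Suffices]\label{thm:main}
Let $0<\eps<1$ and $k,d,\tau\in\mathbb N$. Run on block models, Algorithm~\ref{alg} tries only two model sizes with probability at least $0.9$, and its output $q$ satisfies the following.
\begin{enumerate}
\item It is $\eps$-indistinguishable for next-$k$-token distinguishers of size at most $d$ and RNN-time at most $\tau$.
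\item It is computed by an RNN of size $O(kd/\eps^2)$ and RNN-time $\tau\cdot(2/\eps)^{O(k/\eps)}$.
\item If the distinguishers are limited to bit size $b$, the models can be limited to bit size $O\big(b+\log\tau+\frac k\eps\log\frac{2k}\eps\big)$ and memory $O\big(kd(b+\log\tau)/\eps^2\big)$.
\end{enumerate}
\end{thm}

The models in~\cite{CV} are constrained only in size, number of hidden nodes and RNN-time. Both bounds improve for that class too.

\begin{thm}[Unrestricted RNNs]\label{thm:free}
Run on unrestricted RNNs, Algorithm~\ref{alg} tries only two model sizes with probability at least $0.9$. Its output satisfies item~1 of Theorem~\ref{thm:main}, and has size $O(k^2d/\eps^4)$ and RNN-time $\tau\cdot(2k)^{O(k/\eps^2)}$.
\end{thm}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
 & Size & $\log(\text{RNN-time}/\tau)$ & Bit size\\
\midrule
\cite[Theorems 1, 2]{CV} & $k^2(d+k)/\eps^4$ & $k^2/\eps^2$ & $b+k^3/\eps^4+(k/\eps^2)\log\tau$\\
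Theorem~\ref{thm:free} & $k^2d/\eps^4$ & $(k/\eps^2)\log(2k)$ & not bounded here\\
Theorem~\ref{thm:main} & $kd/\eps^2$ & $(k/\eps)\log(2/\eps)$ & $b+(k/\eps)\log(2k/\eps)+\log\tau$\\
\bottomrule
\end{tabular}
\caption{Upper bounds, up to constant factors. None depends on $n$.}
\end{table}

As in~\cite{CV}, these theorems concern minimizers of the population loss. They do not bound the cost of finding one.

\paragraph{Lower Bounds.} The factor $k/\eps^2$ cannot be reduced by any architecture or training method.

\begin{thm}[Memory Lower Bound]\label{thm:mem}
There is a constant $C$ with the following property. Let $k\ge1$, $\eps<1/32$, $d\ge C$, $b\ge C\log(kd/\eps)$ and $\tau\ge C\log(1/\eps)$. For some $n$ and some $p$ on binary documents, every LM that is $\eps$-indistinguishable for next-$k$-token distinguishers of size $d$, bit size $b$ and RNN-time $\tau$ has memory $\Omega(kdb/\eps^2)$. In particular, an RNN of bit size $O(b)$ computing such an LM has size $\Omega(kd/\eps^2)$.
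\end{thm}

In this range, the memory bound of Theorem~\ref{thm:main} is optimal whenever $\log\tau=O(b)$. If also $b\ge\frac k\eps\log\frac{2k}{\eps}$, its size bound is optimal among RNNs of comparable bit size.

For time, we prove a bound in a query model, defined in Section~\ref{sec:time}. There the data depend on an oracle, and a model may read $T_t$ oracle bits to predict token $t$.

\begin{thm}[Query Lower Bound]\label{thm:time}
Let $64\le k\le\Lambda$ be integers. There is an oracle source such that, for all budgets $1\le T_t\le2^\Lambda$, some exact loss minimizer is distinguished with advantage at least $k/(384\Lambda)$ by a constant-size RNN that makes no queries.
\end{thm}

So a guarantee for all minimizers needs budgets $2^{\Omega(k/\eps)}$ in that model, for small $\eps$. Our proof of Theorem~\ref{thm:main} gives $(2/\eps)^{O(k/\eps)}$ in the same model. Theorem~\ref{thm:time} limits black-box arguments; it is not a lower bound for RNNs without an oracle.

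\subsection{Technical overview}\label{sec:overview}

We follow the plan of~\cite{CV}: a distinguisher is used to \emph{boost} a model, that is, to lower its loss by $\Omega(\eps^2/k)$, and this can happen only $O(k/\eps^2)$ times. Their boosting step copies the model's hidden state and multiplies its time by about $k|\Sigma|^k$. Ours adds $O(d)$ nodes and multiplies the time by $1+\eps$, up to an additive term. Throughout,
\[
\gamma=\frac{\eps^2}{96k},\qquad \eta=\text{the power of two in }(\eps/12,\eps/6].
\]

\paragraph{Boosting with a noisy lookahead.}
Cut the positions into consecutive \emph{blocks} of length $B$, so that the last block ends at $n$. The first block may be shorter. Write a prefix as $s=s^\circ u(s)$, where $s^\circ$ consists of its complete blocks. Let $r(s)\in[1,B]$ be the number of positions from $|s|+1$ through the end of the block containing $|s|+1$.

Given an offset $o\in\{0,\dots,k-1\}$, put $g=(o-r(s))\bmod k$ and $\ell=\min\{k-g,r(s)\}$. Call $s$ \emph{active} if $g\le|u(s)|$. For active $s$ and $a\in\Sigma$, define
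\begin{equation}\label{eq:V}
V(s,a)=\sum_{w\in\Sigma^{\ell-1}}q(w\mid sa)\,D\big(s\,a\,w\,0^{k-g-\ell}\big),
\end{equation}
and let $V(s,a)=0$ otherwise. This is the expected verdict on a window that began $g$ tokens ago and is cut off at the end of the block. An unbiased estimate of $V$ is enough for boosting, and its accuracy need not depend on $\eps$.

\begin{lemma}[Boosted Next-token Probability]\label{lem:boost}
Let $B\ge\min\{n,4k/\eps\}$, $L(q)<\infty$ and $a(D,q)\ge\eps$. For each $o,s,a$, let $f(s,a)\in[0,1]$ be a random variable with mean $V(s,a)$ and variance at most $1/(4k)$. These variables may be arbitrarily dependent. Then for some offset and some outcome, the LM
\begin{equation}\label{eq:tilt}
q'(a\mid s)=\frac{q(a\mid s)\,(1-\eta f(s,a))}{\sum_{a'}q(a'\mid s)\,(1-\eta f(s,a'))}
\end{equation}
satisfies $L(q')\le L(q)-2\gamma$.
\end{lemma}

\paragraph{Sampling in place of enumeration.}
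The average of $k$ pairwise independent rollouts has the required variance. Since dependence across prefixes is allowed, one seed can be used for the whole document and fixed in the weights. Below, $H_Q$ is the set of hidden nodes of an RNN $Q$, and $\T_Q$ is its RNN-time. Distinguishers have size at most $d$ and RNN-time at most $\tau$.

\begin{lemma}[RNN Boosting]\label{lem:free}
Let $q$ be computed by an RNN $Q$, with $L(q)<\infty$ and $|a(D,q)|\ge\eps$. Then some LM of loss at most $L(q)-\gamma$ is computed by an RNN of size $|Q|+2|H_Q|+2d+O(1)$, with $|H_Q|+d+O(1)$ hidden nodes and RNN-time $O(k^2(\T_Q+\tau))$.
\end{lemma}

\paragraph{Blocks and decreasing budgets.}
Two costs remain. The first is the copy of the hidden state, needed because looking ahead overwrites it. But the lookahead in~\eqref{eq:V} never leaves the block. If only a token buffer changes within a block, then only the buffer has to be copied.

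The second cost is that the boosted model calls the old one many times. Only one of these calls is at the current prefix, and all others are later in the block. So we allow time $T\lambda^{r(s)}$ at the prefix $s$, with $\lambda=\Theta(1/\eps)$. All later calls together then cost an $\eps$ fraction of the first. After $O(k/\eps^2)$ steps, $T$ has grown by a factor of only $2^{O(k/\eps)}$. This leads to the classes $\Bc_1\subseteq\Bc_2\subseteq\cdots$ of Definition~\ref{def:block}.

\begin{lemma}[Block Model Boosting]\label{lem:block}
If $q\in\Bc_j$ and $|a(D,q)|\ge\eps$, then some LM in $\Bc_{j+1}$ has loss at most $L(q)-\gamma$.
\end{lemma}

\paragraph{From boosting to loss minimization.}
The last step is the counting argument of~\cite{BGHKN} and \cite[Lemma 4]{CV}, which we use in the following form.

\begin{lemma}[Self-boosting]\label{lem:self}
Let $\Cc_1\subseteq\Cc_2\subseteq\cdots$ be classes of LMs, where $\Cc_1$ contains an LM of loss at most $\log(2|\Sigma|)$. Suppose that whenever $q\in\Cc_j$ has finite loss and is not $\eps$-indistinguishable, $\Cc_{j+1}$ contains an LM of loss at most $L(q)-\gamma$. Then the output of Algorithm~\ref{alg} is $\eps$-indistinguishable, and each round stops with probability at least $0.9$.
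\end{lemma}

\paragraph{Future directions.}
We do not know whether linear size suffices for minimizers over unrestricted RNNs. A factor $\log(1/\eps)$ also separates the exponents in Theorems~\ref{thm:main} and~\ref{thm:time}.

\subsection{Related work}

\paragraph{Next-Token Prediction.}
The closest work is~\cite{CV}. We take from it the problem, the reweighting of disjoint windows at a common offset, and the use of a scratch copy of a hidden state. It builds on the one-token reduction of Alvarez-Melis, Garg and Kalai~\cite{AGK}. Braverman et al.~\cite{BCK} correct long-term statistics by tilting a model, a method developed further in~\cite{CVL,UW}. Reweighting tokens by a predicted future verdict appears in FUDGE~\cite{YK}, and SeqGAN~\cite{YZWY} estimates a discriminator's verdict by rollouts. Updating the state once per block is a known architectural device~\cite{KGGS,HSWDN}. We use it, together with the decreasing budget, to obtain a class in which lookahead is cheap.

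\paragraph{Distinguishability.}
Regularity and leakage-simulation lemmas~\cite{TTV,JP} produce a short string that looks correctly distributed given an input. For $k$ bits, Chen, Chung and Liao~\cite{CCL} obtain overhead $\tilde O(2^k/\eps^2)$, with a nearly matching bound for a class of black-box simulators. Such a simulator is built from the distinguishers and knows where its output begins. An LM must instead serve all overlapping windows with one next-token rule. Computational limits of autoregressive sampling are studied in~\cite{ABL}. Feng and Meng~\cite{FM} bound the memory of recurrent generators under statistical notions of error. Our memory lower bound uses a variant of the Forrelation distribution of Aaronson~\cite{Aar}, with clipping and random rounding as in Raz and Tal~\cite{RT}.

\paragraph{Benefits of Loss Minimization.}
B{\l}asiok et al.~\cite{BGHKN} showed that loss minimization gives multicalibration at all but a few network sizes. They also proved a lower bound for juntas with the same quadratic dependence on $1/\eps$ as in Theorem~\ref{thm:mem}.

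\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Transition Functions.}
The nodes of a network hold real values and are updated synchronously. As in~\cite{CV}, the \emph{transition function} of a node is composed of a bounded number of \emph{elementary functions}: affine maps, ReLUs, products and reciprocals, with arbitrary fan-in and real weights.

Boosting repeatedly switches subnetworks on and off. To keep the number of elementary functions bounded, we record the switches separately. Each node has a \emph{guard}, which is a possibly empty conjunction of conditions $z=0$ or $z=1$ on $\{0,1\}$-valued nodes $z$. If the guard holds, the node applies its transition function. If not, the function is not evaluated: a \emph{hidden} node keeps its value, and a \emph{work} node becomes $0$. A guard of any length is one ReLU of an affine map, so this is an instance of the gating in \cite[Lemma 10]{CV}.

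\paragraph{Recurrent Neural Networks.}
An RNN $Q$ has an input node, hidden nodes and work nodes, one node being the output. Hidden nodes have fixed initial values and read only the input and each other. Work nodes are reset to $0$ when a token arrives, as in the universal graph of \cite[Section 3]{CV}. Each token is held for $\T_Q$ steps, and then the output is read. The RNN computes $q$ if its output for $x_t$ is always $q(x_t\mid x_{:t})$. A network has bit size at most $b$ if all its node values are multiples of $2^{-b}$ of magnitude below $2^b$. There is no implicit rounding.

Distinguishers may use $c_0$ elementary functions per node, where $c_0$ is any sufficiently large constant. Models may use $c_1=c_0+O(1)$ per hidden node and $c_2=c_1+O(1)$ per work node.

In the upper bounds we assume that $D$ has only hidden nodes and RNN-time exactly $\tau$. To arrange this, add a clock, clear the former work nodes in an extra first step, and let all nodes wait once they are done. This increases $d$ and $\tau$ by one, and the bit size from $b$ to $b_1=O(b+\log\tau)$. We also assume that $a(D,q)\ge0$, since our constructions can complement the output of $D$ when they read it.

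\paragraph{Programs.}
A \emph{decoder} is a network of work nodes with read-only inputs, $|\Sigma|$ output nodes and a $\{0,1\}$-valued flag node. It starts from the all-zero state and \emph{halts} when the flag first equals $1$.

We describe networks by \emph{programs} with $O(1)$ lines, $O(1)$ real registers and $O(1)$ arrays of nodes. A program may read outside nodes that stay fixed while it runs. A line may
\begin{enumerate}
\item[(i)] evaluate an arithmetic expression of constant size, or jump according to a comparison;
\item[(ii)] copy an array, or shift it by one place with a register at each end;
\item[(iii)] \emph{advance} an array, that is, treat it as the hidden state of a fixed RNN $A$, feed it one token, and read the output;
\item[(iv)] \emph{call} a fixed decoder $G$ and read its outputs.
\end{enumerate}

\begin{lemma}[Programs as Networks]\label{lem:prog}
A program that halts on each of finitely many inputs is realized by a network consisting of its arrays, one copy of the work nodes of each $A$ and $G$, and $O(1)$ further nodes. Lines (i) and (ii) take one step. Lines (iii) and (iv) take the time of $A$ or $G$ plus $O(1)$. The copied work nodes keep their transition functions. A node of an advanced array uses $O(1)$ more elementary functions than the hidden node it imitates, and all other nodes use $O(1)$. The only additional values stored are integers of magnitude $O(1+\T_A)$.
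\end{lemma}

The proof is in Appendix~\ref{app}. It matters below that a call has additive, rather than multiplicative, overhead.

\section{Boosting an RNN}

We first analyze the update~\eqref{eq:tilt}, and then implement it in two ways.

\subsection{Proof of Lemma~\ref{lem:boost}: Boosted Next-token Probability}

\begin{proof}
Let $W_i$ consist of those positions among $i,\dots,i+k-1$ that lie in the block of $i$. Let $\tilde D_i(x)$ be the value of $D_i$ when the tokens after $W_i$ are replaced by blanks. Put
\[
v_i(s)=\E_{x\sim q|s}\tilde D_i(x),\qquad \alpha_i=\E_{y\sim p}\big[v_i(y_{:i})-\tilde D_i(y)\big].
\]
We have $\tilde D_i=D_i$ unless $i$ is among the last $k-1$ positions of a block other than the last. If $B\ge n$ there is no such $i$. Otherwise there are at most $kn/B\le\eps n/4$, and each changes its term in the advantage by at most $2$. Hence
\begin{equation}\label{eq:alpha}
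\sum_{i=1}^n\alpha_i\ge\eps n/2.
\end{equation}

Fix $o$. Let $I_o$ be the set of $i$ with $r(x_{:i})\equiv o\pmod k$, a condition that does not depend on $x$. The windows $W_i$ with $i\in I_o$ are disjoint. A prefix $s$ is active exactly when $|s|+1$ lies in one of them, say $W_i$. In that case $V(s,a)=v_i(sa)$ and $\sum_aq(a\mid s)V(s,a)=v_i(s)$. At inactive prefixes, $q'=q$ almost surely.

Let $\phi(z)=\log(1-\eta z)$. Since $\eta\le1/2$, we have $-4\eta^2\le\phi''\le0$ on $[0,1]$. For active $s$, Taylor's theorem and Jensen's inequality give, respectively,
\[
\E\,\phi(f(s,a))\ge\phi(v_i(sa))-\frac{\eta^2}{2k},\qquad
\E\,\phi\Big(\sum_{a}q(a\mid s)f(s,a)\Big)\le\phi(v_i(s)).
\]
The difference of the two left sides is $\E\log\big(q'(a\mid s)/q(a\mid s)\big)$. Fix $y$ in the support of $p$ and sum over $W_i$. The right sides telescope, so
\[
\E\sum_{t\in W_i}\log\frac{q'(y_t\mid y_{:t})}{q(y_t\mid y_{:t})}
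\ge\phi(\tilde D_i(y))-\phi(v_i(y_{:i}))-\frac{\eta^2}2
\ge\eta\big(v_i(y_{:i})-\tilde D_i(y)\big)-\frac{3\eta^2}2 .
\]
The last step uses $-\eta z-\eta^2\le\phi(z)\le-\eta z$ on $[0,1]$.

Now sum over $i\in I_o$, and average over $y\sim p$ and a uniform offset $o$. The sets $I_o$ partition $\{1,\dots,n\}$, so~\eqref{eq:alpha} gives
\[
\E\big[L(q)-L(q')\big]\ge\frac1{kn}\sum_{i=1}^n\Big(\eta\alpha_i-\frac{3\eta^2}2\Big)
\ge\frac\eta k\Big(\frac\eps2-\frac\eps4\Big)\ge\frac{\eps^2}{48k}=2\gamma.
\]
Some offset and outcome achieve at least the average.
\end{proof}

\subsection{A construction for unrestricted RNNs}

We combine arithmetic sampling (see~\cite{VZM}) with two-point sampling~\cite{CG}, so that the seed consists of two numbers.

\begin{proof}[Proof of Lemma~\ref{lem:free}]
Use a single block, $B=n$.

\emph{The estimate.} A number $\zeta\in[0,1)$ determines a continuation of any prefix $z$ as follows. Split $[0,1)$ into consecutive half-open intervals of lengths $q(c\mid z)$, $c\in\Sigma$. Emit the token whose interval contains $\zeta$, rescale that interval to $[0,1)$, and repeat. If $\zeta$ is uniform, it is again uniform given the emitted token. So the continuation is distributed according to $q$.

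Let $\theta_1,\theta_2$ be independent and uniform in $[0,1)$, and put $\zeta_h=(\theta_1+h\theta_2)\bmod1$ for $0\le h<k$. Each $\zeta_h$ is uniform given $\theta_2$, and $\zeta_{h'}-\zeta_h\equiv(h'-h)\theta_2$ is uniform modulo $1$ when $h'\ne h$. Thus the $\zeta_h$ are pairwise independent. For active $s$, let $w^{(h)}\in\Sigma^{\ell-1}$ be the continuation of $sa$ determined by $\zeta_h$, and set
\[
f(s,a)=\frac1k\sum_{h=0}^{k-1}D\big(s\,a\,w^{(h)}\,0^{k-g-\ell}\big).
\]
Set $f=0$ at inactive prefixes. Then $f(s,a)$ has mean $V(s,a)$ and variance at most $1/(4k)$. Fix the values of $o,\theta_1,\theta_2$ provided by Lemma~\ref{lem:boost}.

\emph{Hidden nodes.} The new RNN has copies of $H_Q$ and of $D$, counters for $|s|$ and $|s|\bmod k$, and $O(1)$ clock nodes. When $x_t$ arrives, the copies and counters first keep their values for $s=x_{:t}$ while the program below runs. Afterwards they process $x_t$. This adds one clock condition to the guard of each copied node and leaves its transition function unchanged.

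\emph{Work nodes.} The program has a \emph{checkpoint} array and a \emph{running} array, each of length $|H_Q|$, and a scratch array for $D$. It finds $g$ and $\ell$ from the counters in $O(1)$ steps. A rollout begins by loading the checkpoint and the scratch array from the hidden nodes.

Suppose the checkpoint holds the state after $z$. To obtain $q(c\mid z)$, copy it to the running array and advance that array by $c$. To append $c$, do the same, copy the result back, and advance the scratch array by $c$. Blanks are fed only to the scratch array. There are $|\Sigma|k$ rollouts of at most $k$ tokens, so all values $q(a\mid s)$ and $f(s,a)$ are found in $O(k^2(\T_Q+\tau))$ steps. The program evaluates~\eqref{eq:tilt} at $a=x_t$ and holds the result in the output node.

Lemma~\ref{lem:prog} gives the stated size. The three arrays are work nodes imitating hidden nodes, so they use at most $c_1+O(1)\le c_2$ elementary functions. Hence the limits $c_1,c_2$ are preserved.
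\end{proof}

\subsection{A construction of linear size}

Let $C$ be a sufficiently large constant. Let $M$ be the least power of two that is at least $2|\Sigma|/\gamma$, and put
\[
B=\lceil4k/\eps\rceil,\qquad\lambda=\lceil4|\Sigma|^2/\eps\rceil,\qquad T_j=CB^2\tau\,j\,(1+\eps)^j .
\]
Note that $M=O(B^2)$. Fix a constant power of two $K>|\Sigma|$. A string $u$ of length at most $B$ is stored in one node as $\langle u\rangle=\sum_lu_lK^{-l}$. Its first token is extracted by multiplying by $K$ and making $O(1)$ comparisons. So a program can scan $u$, find its length, append a token or remove the last token in $O(B)$ steps.

\begin{defn}[Block Model]\label{def:block}
An LM $q$ belongs to $\Bc_j$ if it is given by the following two networks.
\begin{enumerate}
\item An \emph{encoder} $E$, which is an RNN of RNN-time $\tau$ with at most $jd$ hidden nodes and no work nodes. We write $E(z)$ for its state after reading $z$.
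\item A decoder $G$ with at most $j(d+C)$ nodes. For every $s\in\Sigma^{<n}$, on input $\big(E(s^\circ),\langle u(s)\rangle,r(s)\big)$, it halts within $T_j\lambda^{r(s)}$ steps. Its outputs are then the numbers $q(a\mid s)$, and they are positive multiples of $1/M$.
\end{enumerate}
\end{defn}

\begin{lemma}[Block Models are RNNs]\label{lem:rnn}
Every $q\in\Bc_j$ is computed by an RNN of size $O(jd)$ and RNN-time $O(T_j\lambda^B)$.
\end{lemma}

\begin{proof}
When $x_t$ arrives, the hidden nodes hold $E(s^\circ)$, $\langle u(s)\rangle$ and $r(s)$ for $s=x_{:t}$. A clock makes them wait for $T_j\lambda^B+O(1)$ steps. Meanwhile a program on the work nodes calls $G$ and stores coordinate $x_t$ of its answer in the output node. Then a program on the hidden nodes appends $x_t$ to the buffer and decrements $r$. If $r$ reaches $0$, it feeds the buffer to $E$, empties the buffer and sets $r=B$. This takes $O(B\tau)$ steps. Now apply Lemma~\ref{lem:prog}.
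\end{proof}

\paragraph{Rounding.}
Given a distribution $\rho$ on $\Sigma$, let $N_a$ be the least positive integer with $N_a\ge(M-|\Sigma|)\rho(a)$ for $a<|\Sigma|$. Let $N_{|\Sigma|}=M-\sum_{a<|\Sigma|}N_a$. Since $N_a\le(M-|\Sigma|)\rho(a)+1$ for $a<|\Sigma|$, we get $N_{|\Sigma|}\ge1+(M-|\Sigma|)\rho(|\Sigma|)$. Thus the numbers $N_a/M$ are positive, sum to one, and satisfy
\begin{equation}\label{eq:round}
N_a/M\ge(1-\gamma/2)\rho(a)\ge e^{-\gamma}\rho(a).
\end{equation}
If $\rho$ is given by unnormalized weights, a program finds the $N_a$ in $O(M)$ steps by counting upwards and cross-multiplying.

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $q$ be given by $(E,G)$. Apply Lemma~\ref{lem:boost} with $f=V$ to get an offset $o$ and an LM $q'$. Let $q''$ be obtained by rounding each $q'(\cdot\mid s)$. By~\eqref{eq:round},
\[
L(q'')\le L(q')+\gamma\le L(q)-\gamma.
\]
It remains to show that $q''\in\Bc_{j+1}$. The new encoder runs $E$ and $D$ side by side, and has at most $(j+1)d$ hidden nodes.

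\emph{The new decoder.} Write $r=r(s)$. The decoder calls $G$ once at $s$ and stores $q(\cdot\mid s)$. It computes $g$ and $\ell$ in $O(B)$ steps. If $s$ is active, it computes~\eqref{eq:V} by a depth-first traversal of the strings $w\in\Sigma^{\le\ell}$, using two operations.
\begin{itemize}
\item If $|w|<\ell$, then $|w|<r$, and hence $(sw)^\circ=s^\circ$. So calling $G$ on $\big(E(s^\circ),\langle u(s)w\rangle,r-|w|\big)$ returns $q(\cdot\mid sw)$. The nodes of $E$ are read but never copied.
\item If $|w|=\ell$, copy the state of $D$ after $s^\circ$ from the encoder to a scratch array. Advancing it through $u(s)\,w\,0^{k-g-\ell}$ gives $D(sw0^{k-g-\ell})$ in $O(B\tau)$ steps.
\end{itemize}
The traversal needs no stack. One register holds $\langle u(s)w\rangle$, which identifies the current vertex. For $w=aw'$, another holds $\pi=q(w'\mid sa)$, so $\pi=1$ at depth one. To descend from a nonempty $w$ to $wc$, call $G$ at $sw$ and multiply $\pi$ by $q(c\mid sw)$. To return, call $G$ at $sw$ again and divide by the same positive number. At a leaf $w=aw'$, add $\pi\cdot D(sw0^{k-g-\ell})$ to a register for $V(s,a)$. Finally, round the weights $q(a\mid s)(1-\eta V(s,a))$ and raise the flag.

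\emph{Size.} By Lemma~\ref{lem:prog}, the decoder consists of one copy of $G$, the scratch array and $O(1)$ further nodes. This is at most $(j+1)(d+C)$ nodes, and the limit $c_2$ is preserved.

\emph{Time.} There is one call at depth $0$, and there are at most $2|\Sigma|^{l+1}$ calls at each depth $l\ge1$. Since $\lambda\ge2|\Sigma|$, the total time spent inside $G$ is at most
\begin{equation}\label{eq:calls}
T_j\lambda^r\Big(1+2|\Sigma|\sum_{l\ge1}\Big(\frac{|\Sigma|}{\lambda}\Big)^l\Big)
\le T_j\lambda^r\Big(1+\frac{4|\Sigma|^2}\lambda\Big)\le(1+\eps)T_j\lambda^r.
\end{equation}
The remaining work is $O(B\tau)$ for each of at most $2|\Sigma|^\ell$ vertices, plus $O(M)$ for rounding. As $\ell\le r$, this is at most $CB^2\tau\lambda^r$. Finally, $(1+\eps)T_j+CB^2\tau\le T_{j+1}$.
\end{proof}

\section{Proof of the Main Theorems}

\paragraph{Choice of Hyperparameters.}
Let $J=\lceil20\log(2|\Sigma|)/\gamma\rceil=O(k/\eps^2)$. For Theorem~\ref{thm:main} we take $\Cc_j=\Bc_j$. For Theorem~\ref{thm:free} we take $\Cc_j=\Uc_j$, the LMs computed by RNNs of size at most $Cdj^2$, with at most $Cdj$ hidden nodes and RNN-time at most $(Ck^2)^j\tau$.

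\begin{algorithm}[ht]
\caption{Minimizing next-token loss at two sizes}\label{alg}
\begin{enumerate}
\item Draw $j$ uniformly from $\{J+1,\dots,2J\}$.
\item Minimize $L$ over $\Cc_j$ and over $\Cc_{j+1}$, each to within $\gamma/8$ of the infimum. Call the results $q$ and $q^+$.
\item If $L(q)-L(q^+)\le5\gamma/8$, output $q$. Otherwise start a new round.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
Let $L_j=\inf_{\Cc_j}L$. If the algorithm outputs $q$, then
\[
L_{j+1}\ge L(q^+)-\gamma/8\ge L(q)-3\gamma/4>L(q)-\gamma.
\]
By hypothesis, $q$ must be $\eps$-indistinguishable.

The sequence $L_j$ is nonincreasing and lies in $[0,\log(2|\Sigma|)]$. So at most $2\log(2|\Sigma|)/\gamma\le J/10$ indices have $L_j-L_{j+1}>\gamma/2$. For every other index, $L(q)-L(q^+)\le L_j+\gamma/8-L_{j+1}\le5\gamma/8$, and the round stops.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, items 1 and 2]
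The classes $\Bc_j$ are nested. By~\eqref{eq:round}, the rounded uniform LM has loss at most $\log(2|\Sigma|)$, and it lies in $\Bc_1$. Lemmas~\ref{lem:block} and~\ref{lem:self} give item~1 and the probability bound. The output lies in $\Bc_j$ with $j=O(k/\eps^2)$. By Lemma~\ref{lem:rnn}, it has size $O(kd/\eps^2)$ and RNN-time
\[
O\big(B^2\tau\,j\,e^{\eps j}\lambda^B\big)=\tau\cdot(2/\eps)^{O(k/\eps)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
The classes $\Uc_j$ are nested, and $\Uc_1$ contains the uniform LM. From $\Uc_j$ to $\Uc_{j+1}$, the size limit grows by $2Cdj+Cd$, the limit on hidden nodes grows by $Cd$, and the time limit is multiplied by $Ck^2$. For large $C$, Lemma~\ref{lem:free} therefore boosts from $\Uc_j$ into $\Uc_{j+1}$. Apply Lemma~\ref{lem:self} and substitute $j\le2J$.
\end{proof}

\begin{rem}
Block models also compete in loss with ordinary RNNs. Suppose $q^*$ is computed by an RNN of size less than $Jd$ that obeys the distinguishers' limits on RNN-time and transition functions. Use it as the encoder. Let the decoder replay the buffer and each candidate token on a scratch copy, and round the result. This model lies in $\Bc_J$, so the output in items 1 and 2 satisfies $L(q)\le L(q^*)+9\gamma/8$.
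\end{rem}

\subsection{Bounding the bit size}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 3]
Add to Definition~\ref{def:block} the requirements that the encoder has bit size at most $b_1=O(b+\log\tau)$, and that the decoder, until it halts, has bit size at most
\[
b_2=b_1+C(B+k\log M+\log\tau).
\]
Neither limit depends on $j$. We check that the proof of Lemma~\ref{lem:block} respects them.

The new encoder consists of $E$ and $D$, so it has bit size at most $b_1$. The copy of $G$ is run only on inputs that come from actual prefixes, and it is zero between calls. The scratch array holds zeros or states of $D$. A buffer code has $O(B)$ bits, and a counter has $O(\log(B\tau))$ bits. The register $\pi$ is always a product of fewer than $k$ multiples of $1/M$, because each division undoes an earlier multiplication. So $\pi$ and the partial sums of $V$ are multiples of $M^{-k}$ in $[0,1]$. Since $\eta\ge1/M$ is a power of two, the weights and the products used in rounding have $O(k\log M)$ bits.

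Thus Lemma~\ref{lem:self} applies to the restricted classes. The RNN of Lemma~\ref{lem:rnn} adds a clock of $O(\log\tau+\frac k\eps\log\frac2\eps)$ bits, which gives the stated bit size. Finally, the predictions after a prefix $s$ of given length depend on $s$ only through $E(s^\circ)$ and $u(s)$. So the memory is $O(jdb_1+B)=O(kd(b+\log\tau)/\eps^2)$.
\end{proof}

\section{Lower Bounds}

The notation introduced in each of the next two proofs is local to it.

\subsection{Proof of Theorem~\ref{thm:mem}: Memory}

The second half of the document will be correlated with a Hadamard transform of the first half. Each distinguisher remembers an $O(\eps^2/k)$ fraction of the first half, but a model that passes all their tests must remember a constant fraction.

\begin{proof}
Identify the tokens with $\pm1$. Let $m$ be the largest power of two with $32\sqrt m<1/\eps$, so that $m=\Theta(1/\eps^2)$. Let $S=(d-d_0)b$, where the constant $d_0$ is fixed below. For large $C$ we have $S\ge\max\{8,db/2\}$. Put $N=Smk$ and $n=2N$.

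\emph{The distribution.} Index $\mathbb R^N$ by triples $(r,u,l)\in[S]\times[m]\times[k]$ in lexicographic order. Let $H$ be the $m\times m$ Sylvester--Hadamard matrix, and define
\[
(Uz)_{r,u,l}=\frac1{\sqrt m}\sum_vH_{uv}\,z_{r,v,l}.
\]
Then $U$ is symmetric and $U^2=I$. Draw $Z\in\{\pm1\}^N$ uniformly. Given $Z$, draw independent signs $X_t$ whose means are $(UZ)_t/4$, clipped to $[-1,1]$. The document is $X$ followed by $Z$.

Write $X=UZ/4+e+\xi$, where $e$ is the clipping error and $\xi=X-\E[X\mid Z]$. For real $z$ we have $(|z|-4)_+\le z^2/16$, so $|e_t|\le(UZ)_t^2/64$. Also $\E(UZ)_t^4\le3$, as for any normalized sum of independent signs. Therefore
\begin{equation}\label{eq:Y}
Y:=UX=Z/4+Ue+U\xi,\qquad \E\|Ue\|_2\le\sqrt N/32.
\end{equation}

\emph{The distinguishers.} For $v\in[m]$ and $l\in[k]$, the distinguisher $D^{v,l}$ outputs $0$ unless its window lies entirely in the second half. Such a window contains exactly one position of the form $(r,u,l)$. The output is $1$ if the token there differs from $H_{uv}X_{r,v,l}$, and $0$ otherwise.

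This is computed by a program on hidden nodes, run once per token. In the first half it packs the $S$ signs $X_{r,v,l}$ into $b$-bit integers and shifts them into an array of $d-d_0$ nodes. In the second half it shifts them out and unpacks them in the same order, and it remembers the result of its latest comparison. The entry $H_{uv}$ is determined by the inner product modulo $2$ of two binary strings of length $\log_2m$, which takes $O(\log(2m))$ steps. All counters have $O(\log N)$ bits, which is at most $b$ for large $C$. By Lemma~\ref{lem:prog}, a constant number $d_0$ of further nodes suffices. So $D^{v,l}$ obeys the limits of the theorem.

\emph{The average advantage.} Suppose $q$ has memory $\mu\le N/48^2$, and let $\sigma$ be the class of the prefix $X$. Number the positions of the second half from $1$ to $N$. For $i\le N-k+1$ and $i\le t<i+k$, let $\nu_{i,t}$ be the expected value of token $t$ when $q$ continues $XZ_{:i}$. Summing over these $i$ for a fixed $t$, put
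\[
\kappa_t=\frac1k\sum_i1,\qquad F_t=\frac1k\sum_i\nu_{i,t}.
\]
Then $\kappa_t\in[0,1]$ and $\sum_t\kappa_t=N-k+1\ge7N/8$. Moreover, $F_t\in[-1,1]$ is a function of $\sigma$ and $Z_{:t}$.

If window $i$ contains $t=(r,u,l)$, it contributes $\frac1{4N}\E[(Z_t-\nu_{i,t})H_{uv}X_{r,v,l}]$ to the advantage of $D^{v,l}$. Averaging over $v$ and $l$ gives
\begin{equation}\label{eq:avg}
\frac1{mk}\sum_{v,l}a(D^{v,l},q)=\frac1{4N\sqrt m}\;\E\sum_t(\kappa_tZ_t-F_t)\,Y_t .
\end{equation}
By~\eqref{eq:Y}, Cauchy--Schwarz and $\E[\xi\mid Z]=0$,
\[
\E\sum_t\kappa_tZ_tY_t\ge\frac{7N}{32}-\frac N{32}=\frac{6N}{32}.
\]

To bound $\E\langle F,Y\rangle$, let $F^c$ be the vector obtained by substituting a fixed class $c$ for $\sigma$. It is a function of $Z$. The sum $\langle F^c,Z\rangle$ is a martingale with increments in $[-1,1]$. Given $Z$, the sum $\langle F^c,U\xi\rangle=\langle UF^c,\xi\rangle$ is a combination of independent centered variables with ranges of length $2$, and its coefficient vector has norm at most $\sqrt N$. By Hoeffding's lemma, each of the two sums is sub-Gaussian with variance proxy $N$. The expected maximum of either one over at most $2^\mu$ classes is thus at most $\sqrt{2N\mu\ln2}$. Hence
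\[
\E\langle F,Y\rangle\le\frac54\sqrt{2N\mu\ln2}+\frac N{32}\le\frac32\sqrt{N\mu}+\frac N{32}\le\frac{2N}{32}.
\]
So~\eqref{eq:avg} is at least $1/(32\sqrt m)>\eps$, and some $D^{v,l}$ has advantage greater than $\eps$. An $\eps$-indistinguishable LM therefore has memory greater than $N/48^2=\Omega(kdb/\eps^2)$. The last statement follows because the memory of an RNN is at most a constant times its size times its bit size.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}: Time}\label{sec:time}

An \emph{oracle source} is a joint distribution of a hint, a finite table of bits (the oracle) and a document. A \emph{query model} with budgets $(T_t)$ computes $q(\cdot\mid s)$ from $s$, the hint, and at most $T_{|s|+1}$ adaptively chosen oracle bits. It carries no state between tokens. Loss and advantage are also averaged over the hint and the oracle. Lemma~\ref{lem:boost}, the count~\eqref{eq:calls} and Lemma~\ref{lem:self} apply unchanged. They show that budgets $(2/\eps)^{O(k/\eps)}$ suffice against all distinguishers that make no queries.

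The lower bound rests on a model that can afford to check a password but not to find it. Such a model can detect its own mistakes, and the loss does not constrain what it does next.

\begin{proof}
Let $m$ be the largest multiple of $4$ with $2m\le k$, so that $m\ge\max\{32,k/3\}$. The alphabet has four tokens: two \emph{letters}, a filler $\#$ and an alarm $\star$.

\emph{The source.} A document has $\Lambda$ segments of length $m$. The hint consists of a uniform parity and an independent uniform integer $h\in[-m/4,\Lambda]$. Each segment $e$ of that parity holds an independent uniform string $w_e$ of $m$ letters, its \emph{password}. The other segments consist of fillers. For each password segment $e$ and each string $w$ of $m$ letters, the oracle has a list of $2^{\max\{h,0\}}$ bits. These bits are uniform subject to their sum being odd exactly when $w=w_e$.

The distinguisher outputs $1$ if it has read $\star$. It outputs $0$ on real documents, so every term of its advantage is nonnegative.

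\emph{The minimizer.} Let $\varphi_e=\lfloor\log_2\max_tT_t\rfloor\in[0,\Lambda]$, with the maximum over segment $e$. The loss is minimized separately at each position. At password positions take any optimal rule. One exists, since there are finitely many query strategies and the posterior is optimal for each.

At filler positions emit $\#$, with one exception. Suppose segment $e$ is a password segment and $h\le\varphi_{e+1}$. At a position of largest budget in segment $e+1$, check whether the text of segment $e$ equals $w_e$, and emit $\star$ if it does not. This requires reading at most one list, which is within budget. Filler positions have zero loss, so the model is an exact minimizer.

\emph{Its advantage.} Let $e<\Lambda$ be a password segment, and suppose that
\begin{equation}\label{eq:h}
\varphi_e-m/4\le h\le\varphi_{e+1}.
\end{equation}
Start generating at one of the first $m/2$ positions of segment $e$. Given the prefix and the hint, $w_e$ is uniform over at least $2^{m/2}$ strings. While finishing the segment, the model makes at most $m2^{\varphi_e+1}$ queries, so it reads at most $2m2^{m/4}$ lists completely.

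Compare this with the experiment in which every list of segment $e$ has even sum. The two can be coupled to agree until the list of $w_e$ has been read completely. In the second experiment, the completed lists and the generated string are independent of $w_e$, given the prefix and the hint. So the model generates $w_e$ with probability at most $(2m2^{m/4}+1)/2^{m/2}\le1/2$. Otherwise it emits $\star$ in segment $e+1$, which lies within the window because $k\ge2m$.

At least $\varphi_{e+1}-\varphi_e+m/4$ values of $h$ satisfy~\eqref{eq:h}, and each has probability at least $1/(2\Lambda)$. Segment $e$ holds a password with probability $1/2$. The advantage is therefore at least
\[
\frac1{\Lambda m}\sum_{e=1}^{\Lambda-1}\frac12\cdot\frac{\varphi_{e+1}-\varphi_e+m/4}{2\Lambda}\cdot\frac m2\cdot\frac12
\;\ge\;\frac{(\Lambda-1)m/4-\Lambda}{16\Lambda^2}\;\ge\;\frac m{128\Lambda}\;\ge\;\frac k{384\Lambda}.\qedhere
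\]
\end{proof}

\appendix
\section{Programs as Networks}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:prog}]
Use one node for each register and one for the line number, with first line $0$. Only finitely many numbers are ever compared with zero, so for some $\delta>0$ none of them lies in $(-\delta,0)$. On these numbers,
\[
\mathbf 1(z\ge0)=\mathrm{ReLU}(z/\delta+1)-\mathrm{ReLU}(z/\delta).
\]
The transition function of a register, an array entry or the line number is a sum over the $O(1)$ lines. Each term is the indicator of that line times the value it assigns, which by default is the old value. A denominator $z$ in a line with indicator $\iota$ is replaced by $\iota z+1-\iota$. This implements (i) and (ii) in one step, with $O(1)$ elementary functions per node. The last line jumps to itself.

For (iv), wire the inputs of $G$ to the nodes that hold its arguments. Introduce a $\{0,1\}$-valued register $\mathit{run}$. Add the conditions $\mathit{run}=1$ and $\mathit{flag}=0$ to the guard of every node of $G$, where $\mathit{flag}$ is the flag of $G$. While $\mathit{run}=0$, these nodes are all zero. A call sets $\mathit{run}=1$, after which $G$ takes one of its own steps in each step of the network. In the step after its flag rises, the program copies the outputs and clears $\mathit{run}$, and the guards return $G$ to zero. So $G$ never runs beyond its halting state.

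For (iii), attach a copy of the work nodes of $A$ to the array and to a register holding the token. Guard them by a new register $\mathit{run}$. A countdown keeps $\mathit{run}=1$ for exactly $\T_A$ steps, during which each array entry performs the guarded update of its hidden node. In the next step the output is copied and the work nodes return to zero. Selecting between this update, a copy and the old value costs $O(1)$ elementary functions.

If the program uses no work nodes of other networks, all its nodes may be made hidden. A clock counting modulo the RNN-time then restarts it once per token.
\end{proof}

\end{document}
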